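# Limits of the extended Kantorovich theory for Hammerstein systems with a Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** Regmi, Argyros, George and Argyros extended the Kantorovich theorem by means of center, restricted and first-step Lipschitz parameters, and applied it to a cubic Hammerstein equation. How much further can such extensions go? We answer this question for the system $v=\mathbf 1+\mu Wv^d$ in $\mathbb R^n$, where $d\ge2$ is fixed, $0<\mu\le 1$, the matrix $W$ has independent $N(0,1/n)$ entries, and Newton's process starts at $v=\mathbf 1$. All results hold with probability tending to one as $n\to\infty$. Consider any criterion which, like theirs, inverts the derivative by Banach's lemma on a ball about the starting point containing the first iterate. It requires $\mu=O(n^{-(d-1)/(6d)})$ in every absolute norm, and this order is attained. Nevertheless, Newton's process converges R-quadratically, with dimension-free error bounds, for each fixed $\mu$ below an explicit constant $\mu_*$. For fixed $\mu>\mu_*$, there is no solution in the domain where the derivative of the nonlinearity has mean square at most one. In the cubic case, the criteria stop at order $n^{-1/9}$, whereas $\mu_*=0.1865\ldots$

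**Keywords** Newton's process · Kantorovich criterion · Hammerstein system · Random matrix · Lower bound

**Mathematics Subject Classification** 65H10 · 65J15 · 47H30 · 60B20

## 1 Introduction

Let $\mathcal L:\Omega\subseteq\mathcal U\to\mathcal V$ be a Fréchet differentiable mapping between Banach spaces, with $\Omega$ open. Newton's process (NP) for the equation $\mathcal L(x)=0$ reads

$$x_{k+1}=x_k-\mathcal L'(x_k)^{-1}\mathcal L(x_k),\qquad k=0,1,2,\ldots \tag{1.1}$$

Write $B[x,r]$ for a closed ball. The classical conditions (A) are:

(A1) $\mathcal L'(x_0)$ is invertible and $\|\mathcal L'(x_0)^{-1}\mathcal L(x_0)\|\le\lambda$.

(A2) $\|\mathcal L'(x_0)^{-1}(\mathcal L'(x)-\mathcal L'(y))\|\le M_1\|x-y\|$ for all $x,y\in\Omega$.

(A3) $2M_1\lambda\le1$.

(A4) $B[x_0,2\lambda]\subset\Omega$.

**Theorem 1.1** (Kantorovich and Akilov 1982) *If (A) holds, then NP is well defined, remains in $B[x_0,2\lambda]$, and converges to a solution $x_*$ with $\|x_k-x_*\|\le(2M_1\lambda)^{2^k}/M_1$.*

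Condition (A3) has been weakened in several ways. A center Lipschitz parameter $M_0$, for which $y=x_0$ in (A2), may be combined with $M_1$ (Argyros 2004; Argyros and Hilout 2012) or used alone (Gutiérrez and Hernández 2000; Dubin 2015). The Lipschitz parameter may also vary with the radius (Zabrejko and Nguen 1987).

Regmi et al. (2023) use $M_0$, a Lipschitz parameter $M$ on $\Omega\cap B[x_0,1/M_0]$, and two parameters $K_0,K$ for the first step. Their majorizing sequence has a limit $t_*\in[\lambda,1/M_0]$, and they require $B[x_0,t_*]\subset\Omega$. However small $K_0$, $K$ and $M$ are, these hypotheses imply

$$\|\mathcal L'(x_0)^{-1}(\mathcal L'(x)-\mathcal L'(x_0))\|\le1\quad\text{whenever }\|x-x_0\|\le\|x_1-x_0\|. \tag{B}$$

The other criteria just cited also imply (B), since they invert $\mathcal L'$ by Banach's lemma on a ball about $x_0$ containing $x_1$. A lower bound for the left side of (B) therefore limits all of them, as well as any further refinement of the same kind.

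The norm is another source of improvement. A norm on $\mathbb R^n$ is *absolute* if $|u_i|\le|w_i|$ for all $i$ implies $\|u\|\le\|w\|$. Weighted $\ell_p$ norms, Orlicz norms, and their sums and intersections are of this type.

**Example 1.2** The Hammerstein equation of Regmi et al. (2023, Example 4.3) is $v=1+\int Gv^3$, with starting point $v=1$. We study a discrete counterpart with a Gaussian kernel,

$$v=\mathbf 1+\mu Wv^d,\qquad v\in\mathbb R^n .$$

Here $d\ge2$ is a fixed integer, $\mu>0$, and $W$ has independent $N(0,1/n)$ entries. Products and functions of vectors are taken componentwise. With $x=v-\mathbf 1$,

$$\mathcal L(x)=x-Wf(x),\qquad f(t)=\mu(1+t)^d,\qquad x_0=0. \tag{1.2}$$

Set $\langle u,w\rangle=\frac1n\sum u_iw_i$ and $|u|_p=(\frac1n\sum|u_i|^p)^{1/p}$. For a standard normal variable $Z$, define

$$P(q)=\mathbb E(1+\sqrt q\,Z)^{2d},\qquad \mu_*^2=\max_{q>0}\frac q{P(q)},\qquad \nu=n^{-\frac{d-1}{6d}}. \tag{1.3}$$

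The set $D=\{x:|f'(x)|_2\le1\}$ serves as a mean-square version of the restricted domain. We write "whp" for "with probability tending to one as $n\to\infty$". The following assertions are proved for (1.2), each whp.

1. For $\mu\le1$, condition (B) forces $\mu=O(\nu)$ in every absolute norm, even one chosen after seeing $W$. In one explicit absolute norm, conditions (A) already hold up to this order.
2. For fixed $\mu<\mu_*$, NP stays in $D$ and converges R-quadratically. For fixed $\mu>\mu_*$, there is no solution in $D$.
3. For fixed $\mu<\mu_*$, the first iterate at which (B) holds in some absolute norm, when that iterate is taken as the new starting point, has index $\log_2\log n+O(1)$.

Equations of the form $q=\mu^2P(q)$ are familiar from the mean-field theory of random networks (Amari 1972; Sompolinsky et al. 1988). Equilibria of such networks were counted by Wainrib and Touboul (2013). Zeros and algorithms for rotationally invariant Gaussian systems, a class that does not contain (1.2), were studied by Belga Fedeli et al. (2020) and Montanari and Subag (2023). We know of no published convergence theorem for NP on (1.2) with $\mu$ independent of $n$.

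Section 2 develops a substitute for the majorizing sequence. Convergence is treated in Sect. 3, the lower bounds and the cubic example in Sect. 4, and Sect. 5 concludes.

## 2 Auxiliary sequences

Throughout, $n$ is sufficiently large. The positive constants $c,C$ may change from line to line, but do not depend on $n$ or on running indices. The spectral norm is denoted by $\|\cdot\|_2$. We use freely that $|u|_\infty\le\sqrt n\,|u|_2$, and that $\|W\|_2\le3$ except with exponentially small probability.

The polynomial $P$ has positive coefficients, $P(0)=1$, and its coefficient of $q^2$ is at least $3$. Hence the maximum in (1.3) is attained at a unique point $q_c<1$. Moreover,

$$\mu_*^2P(q_c)=q_c,\qquad \mu_*^2P'(q_c)=1,\qquad P'(q)=d(2d-1)\,\mathbb E(1+\sqrt q\,Z)^{2d-2}. \tag{2.1}$$

Let $h$ be a standard Gaussian vector independent of $W$. Call vectors $u_1,\dots,u_J$ *adapted* if each $u_j$ is a Borel function of $h,Wu_1,\dots,Wu_{j-1}$. The first lemma rests on the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011), in a form close to that of Li and Wei (2022).

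**Lemma 2.1** *Let $u_1,\dots,u_J$ be adapted, where $0\le J\le\log^5n$. Set $E=\operatorname{span}(h,Wu_1,\dots,Wu_J)$ and $\eta=n^{-1/5}$. The following assertions hold with probability $1-O(n^{-3})$.*

(a) *For all $r\le6d$ and $w_1,\dots,w_r\in E$,*
$$\Big|\langle\mathbf 1,w_1\cdots w_r\rangle-\sum_\pi\prod_{\{i,j\}\in\pi}\langle w_i,w_j\rangle\Big|\le\eta\prod_{i=1}^r|w_i|_2,$$
*where $\pi$ runs over the pairings of $\{1,\dots,r\}$.*

(b) *We have $|h|_2^2\le2$. For all $u,u'\in\operatorname{span}(u_1,\dots,u_J)$,*
$$|\langle Wu,Wu'\rangle-\langle u,u'\rangle|\le\eta|u|_2|u'|_2,\qquad|\langle h,Wu\rangle|\le\eta|u|_2.$$

(c) *For all $t\in\mathbb R$ and $w\in E$, at most $n/5$ coordinates of $t\mathbf 1+w$ have modulus less than $\max(|t|,|w|_2)/20$.*

**Proof** The Gram–Schmidt process gives $\langle\cdot,\cdot\rangle$-orthonormal vectors $\omega_1,\dots,\omega_J$ with $u_j\in\operatorname{span}(\omega_1,\dots,\omega_j)$. If $u_j$ supplies no new direction, choose $\omega_j$ by a fixed Borel rule. Set $g_0=h$ and $g_j=W\omega_j$.

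By induction, $\omega_j$ is a function of $g_0,\dots,g_{j-1}$. Conditionally on these vectors, the restriction of $W$ to the orthogonal complement of $\omega_1,\dots,\omega_{j-1}$ is distributed as that of an independent copy of $W$. Hence $g_0,\dots,g_J$ are independent standard Gaussian vectors.

Each number $\langle\mathbf 1,g_{j_1}\cdots g_{j_r}\rangle$ with $r\le6d$ is an average of $n$ independent copies of a variable having all moments. Its sixteenth central moment is $O(n^{-8})$, so it lies within $n^{-1/4}$ of its mean with probability $1-O(n^{-4})$. Take a union bound over these $O((J+1)^{6d})$ numbers.

For $a\in\mathbb R^{J+1}$, let $w(a)=\sum a_jg_j$ and let $|a|$ be the Euclidean length. Wick's formula and multilinearity yield

$$\Big|\langle\mathbf 1,w(a^1)\cdots w(a^r)\rangle-\sum_\pi\prod_{\{i,j\}\in\pi}a^i\cdot a^j\Big|\le n^{-1/4}(J+1)^{r/2}\prod_i|a^i| .$$

The factor before the product on the right is $o(\eta)$. The case $r=2$ gives (b), because $Wu=\sum_{j\ge1}\langle u,\omega_j\rangle g_j$. It also lets us replace $a^i\cdot a^j$ by $\langle w(a^i),w(a^j)\rangle$, which gives (a).

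For (c), consider the $n$ independent Gaussian points $(g_{0,i},\dots,g_{J,i})\in\mathbb R^{J+1}$. By the Vapnik–Chervonenkis inequality (Devroye et al. 1996, Chaps. 12–13), their empirical measure is within $0.05$ of the Gaussian measure on all half-spaces, except with probability at most $8(n+1)^{J+2}e^{-cn}$. The slab

$$\{\gamma:|t+a\cdot\gamma|<\max(|t|,|a|)/10\}$$

has Gaussian measure at most $0.08$, as is seen by multiplying its width by the largest value of the normal density across it. So it contains at most $0.18n$ of the points. Since $|w(a)|_2\le2|a|$, assertion (c) follows. □

Assertion (a) says that averages of polynomials in vectors of $E$ can be computed as Gaussian expectations. In particular, for bounded $\mu$,

$$|w|_{12}\le3|w|_2,\qquad|f'(x)w|_2\le C|w|_2\qquad(x,w\in E,\ |x|_2\le1). \tag{2.2}$$

Next, NP is applied to formal power series, as in Esparza et al. (2010) and Pivoteau et al. (2012). Fix $0<\bar\mu<\mu_*$ and write $\bar f(t)=\bar\mu(1+t)^d=\sum_{r=0}^dc_rt^r$. For the equation $X=zW\bar f(X)$ in $\mathbb R^n[[z]]$, let $X_0=0,X_1,\ldots$ be the Newton iterates, and let $S_k=X_{k+1}-X_k$. Then

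$$X_{k+1}=WU_k,\qquad U_k=z\big[\bar f(X_k)+\bar f'(X_k)S_k\big]. \tag{2.3}$$

The required inverses $R_k=\sum_{m\ge0}R_{k,m}z^m$ exist as formal series and satisfy

$$\big(I-zW\operatorname{diag}\bar f'(X_k)\big)R_k=I. \tag{2.4}$$

Substitute $X_k=S_0+\dots+S_{k-1}$ in (2.3). The bracket becomes the sum of $c_rS_{k_1}\cdots S_{k_r}$ over all tuples $(k_1,\dots,k_r)$, $0\le r\le d$, whose entries are at most $k$, with at most one entry equal to $k$. The least $k$ for which a tuple has this property is called its *level*.

Put $U_{-1}=0$, and write $S_k=\sum_{m\ge1}s_{k,m}z^m$ and $U_k-U_{k-1}=\sum_{m\ge1}u_{k,m}z^m$. Then

$$s_{k,m}=Wu_{k,m},\qquad u_{k,m}=\sum c_r\,s_{k_1,m_1}\cdots s_{k_r,m_r}, \tag{2.5}$$

where the sum is over tuples of level $k$ and over $m_1+\dots+m_r=m-1$. A tuple of level $k\ge1$ has an entry $k$ or two entries $k-1$. Induction on $m$ therefore gives

$$s_{k,m}=0\quad\text{for }m<2^{k+1}-1. \tag{2.6}$$

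Instead of majorizing the lengths of the steps, we majorize the sum of the moduli of all inner products between their coefficients. Set $N=\lceil\log^2n\rceil$.

**Lemma 2.2** *Whp,*

$$\sum_{k,k',m,m'\le N}|\langle s_{k,m},s_{k',m'}\rangle|\le q_c,\qquad\|R_{k,m}\|_2\le n\quad(k,m\le N), \tag{2.7}$$

*and the assertions of Lemma 2.1 hold for an adapted family containing all $u_{k,m}$ with $k,m\le N$.*

**Proof** By (2.1), there is $\delta>0$ with $\bar\mu^2P(q_c)+3\delta^2\le q_c$. Fix $\ell\le N$ and set $y_m=\delta R_{\ell,m}h$. By (2.4), the series $Y=\sum y_mz^m$ satisfies

$$Y=\delta h+zW[\bar f'(X_\ell)Y]. \tag{2.8}$$

Thus $y_0=\delta h$. For $m\ge1$, the vector $y_m$ has a representation like (2.5), in which each product has exactly one factor $y_{m'}$, the other factors being coefficients of $S_0,\dots,S_{\ell-1}$.

Denote the $(N+1)^2$ vectors $s_{k,m}$ and $y_m$ with $k,m\le N$ by $w_a$, and call $m$ the degree of the index $a$. For each index of positive degree,

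$$w_a=Wu_a,\qquad u_a=\sum_{(a_1,\dots,a_r)\in T_a}c_r\,w_{a_1}\cdots w_{a_r},$$

where all $a_i$ have smaller degree than $a$. The sets of tuples $T_a$ are pairwise disjoint. Ordered by degree, the vectors $u_a$ are adapted, so we may assume the assertions of Lemma 2.1.

Let $Q_m$ be the sum of $|\langle w_a,w_b\rangle|$ over all $a,b$ of degree at most $m$. Then $Q_0\le2\delta^2\le q_c$. Suppose that $Q_m\le q_c$ for some $m<N$. In particular, $|w_a|_2\le1$ in degrees up to $m$. Summing (a) over all $j$-tuples of such indices gives, for $j\le2d$,

$$\sum|\langle\mathbf 1,w_{a_1}\cdots w_{a_j}\rangle|\le\mathbb E(\sqrt{Q_m}\,Z)^j+\eta(N+1)^{2j},$$

since each pairing contributes at most $Q_m^{j/2}$. The sets $T_a$ are disjoint and $c_r\ge0$. Hence

$$\sum_{1\le\deg a,\,\deg b\le m+1}|\langle u_a,u_b\rangle|\le\sum_{r,r'}c_rc_{r'}\,\mathbb E(\sqrt{Q_m}\,Z)^{r+r'}+o(1)=\bar\mu^2P(Q_m)+o(1).$$

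Assertion (b) now gives

$$Q_{m+1}\le\bar\mu^2P(q_c)+2\delta^2+o(1)\le q_c .$$

The error terms are $O(\eta N^{4d})$, uniformly in $m$. Thus $Q_N\le q_c$. This proves the first inequality in (2.7), and it shows that $|R_{\ell,m}h|_2\le1/\delta$ for $m\le N$.

To pass to operator norms, we use $h$ as a random test vector (Dixon 1983). The matrix $R_{\ell,m}$ is independent of $h$, so the component $\zeta$ of $h$ along its leading right singular vector is standard normal. Also,

$$|R_{\ell,m}h|_2\ge n^{-1/2}|\zeta|\,\|R_{\ell,m}\|_2 .$$

With probability at least $1-n^{-1/3}$ we have $|\zeta|\ge n^{-1/3}$, and then $\|R_{\ell,m}\|_2\le n^{5/6}/\delta\le n$. A union bound over $\ell,m\le N$ completes the proof. □

## 3 Convergence of NP

**Theorem 3.1** *Fix $0<\mu<\mu_*$ and $\vartheta\in(\mu/\mu_*,1)$. There is a constant $C=C(d,\mu,\vartheta)$ such that, whp, NP for (1.2) is well defined, converges to a solution $x_*$, and satisfies*

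$$|x_k-x_*|_2\le C\vartheta^{2^{k+1}},\qquad|f'(x_k)|_2^2\le\frac d{2d-1}\qquad\text{for all }k\ge0. \tag{3.1}$$

*Moreover, $|x_*|_2^2$ tends in probability to the smallest positive root of $q=\mu^2P(q)$.*

**Proof** Choose $\theta\in(\mu/\mu_*,\vartheta)$ and apply Lemma 2.2 with $\bar\mu=\mu/\theta$, so that $\theta\bar f=f$. Put $k_0=\lceil\frac32\log_2\log n\rceil$. Then $k_0\log n$ and $2^{k_0}$ are $o(N)$, while $\theta^{2^{k_0}}$ decreases faster than any power of $n$.

*Truncation.* Let $\tilde x_k,\tilde s_k,\tilde u_k,\tilde R_k$ be obtained from $X_k,S_k,U_k,R_k$ by deleting the terms of degree above $N$ and setting $z=\theta$. For $k\le N$, estimates (2.6) and (2.7) give

$$|\tilde x_k|_2^2\le q_c,\qquad|\tilde s_k|_2\le\min\{1,C\theta^{2^{k+1}}\},\qquad\|\tilde R_k\|_2\le Cn. \tag{3.2}$$

Substitute the truncated series in (2.3) and (2.4). The discrepancies are polynomials in $z$ without terms of degree at most $N$. By (2.7), the norms of their coefficients have sum at most $n^C$. Consequently, with errors measured in $|\cdot|_2$ and $\|\cdot\|_2$,

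$$\tilde x_{k+1}=W\tilde u_k,\qquad\tilde u_k=f(\tilde x_k)+f'(\tilde x_k)\tilde s_k+O(n^C\theta^N), \tag{3.3}$$

$$\mathcal L'(\tilde x_k)\tilde R_k=I+O(n^C\theta^N). \tag{3.4}$$

Set $\Lambda=n^d$. It follows that $\|\mathcal L'(\tilde x_k)^{-1}\|_2\le\Lambda/2$. On the ball $|x|_2<2$, the derivative $\mathcal L'$ has Lipschitz constant at most $Cn^{(d-1)/2}\le\Lambda$.

*Comparison with the true iterates.* Let $\varepsilon_k=|x_k-\tilde x_k|_2$, so that $\varepsilon_0=0$. If $\varepsilon_k\le\Lambda^{-2}$, then Banach's lemma gives $\|\mathcal L'(x_k)^{-1}\|_2\le\Lambda$. Thus $x_{k+1}$ exists, and

$$\begin{aligned}\mathcal L'(x_k)(\tilde x_{k+1}-x_{k+1})={}&\big[\mathcal L(x_k)+\mathcal L'(x_k)(\tilde x_k-x_k)-\mathcal L(\tilde x_k)\big]\\&+\big[\mathcal L(\tilde x_k)+\mathcal L'(\tilde x_k)\tilde s_k\big]+\big[\mathcal L'(x_k)-\mathcal L'(\tilde x_k)\big]\tilde s_k .\end{aligned}$$

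The first and third terms have norms at most $\Lambda\varepsilon_k^2/2$ and $\Lambda\varepsilon_k$. The second is $O(n^C\theta^N)$ by (3.3). Hence $\varepsilon_{k+1}\le n^C(\varepsilon_k+\theta^N)$. By induction,

$$\varepsilon_k\le(2n^C)^k\theta^N\le\theta^{N/2}\le\Lambda^{-2}\qquad(k\le k_0+1). \tag{3.5}$$

Together with (3.2), this shows that for $k\le k_0$ conditions (A1) and (A2) hold at $x_k$ in the norm $|\cdot|_2$, with

$$\Omega=\{|x|_2<2\},\qquad\lambda=C\theta^{2^{k+1}},\qquad M_1=n^{2d}. \tag{3.6}$$

*The remaining iterates.* At $k=k_0$, we have $2M_1\lambda\le\vartheta^{2^{k_0+1}}<1$, and (A4) holds. Theorem 1.1 gives convergence to a solution $x_*$, with $|x_k-x_*|_2\le\vartheta^{2^{k+1}}$ for $k\ge k_0$. For $k<k_0$, summing the step bounds in (3.6) gives the first estimate in (3.1).

Lemma 2.1(a), together with (2.1) and (3.2), yields

$$|f'(\tilde x_k)|_2^2=\frac{d}{2d-1}\mu^2P'(|\tilde x_k|_2^2)+o(1)\le\frac d{2d-1}\frac{\mu^2}{\mu_*^2}+o(1).$$

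Each $x_k$ differs from $\tilde x_{\min(k,k_0)}$ by less than any fixed power of $1/n$, uniformly in $k$. The second estimate in (3.1) follows.

Finally, apply Lemma 2.1(a) and (b) to (3.3) with $k=k_0$. The number $q=|\tilde x_{k_0}|_2^2\le q_c$ satisfies $q=\mu^2P(q)+o(1)$. The convex function $\mu^2P(q)-q$ is positive at $0$ and negative at $q_c$, so it has exactly one zero in $[0,q_c]$. This proves the last assertion. □

The next result shows that $\mu_*$ cannot be increased for convergence within $D$. It uses the Kac–Rice formula (Azaïs and Wschebor 2009, Theorem 6.2 and Proposition 6.5). Let $F$ be an $\mathbb R^n$-valued Gaussian field with $C^2$ paths and nondegenerate values on an open subset of $\mathbb R^n$. Then its expected number of zeros in a compact subset is the integral, over that subset, of

$$p_{F(x)}(0)\,\mathbb E\big[\,|\det F'(x)|\ \big|\ F(x)=0\big],$$

where $p_{F(x)}$ is the density of $F(x)$.

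**Proposition 3.2** *Fix $\mu>\mu_*$. With probability at least $1-e^{-cn}$, the mapping (1.2) has no zero in $D$.*

**Proof** Let $\sigma(x)=|f(x)|_2$. If $\|W\|_2\le3$, then every zero in $D$ lies in the compact set

$$D'=\{x\in D:|x|_2\le3\sigma(x)\}.$$

On $D'$, we have $1\le|x|_2+|\mathbf 1+x|_{2d}\le3\sigma+(\sigma/\mu)^{1/d}$. So $\sigma\ge\sigma_0$ for a constant $\sigma_0>0$. Also $|\mathbf 1+x|_2\le C$ on $D$, and hence $\sigma\le|f'(x)|_2|\mathbf 1+x|_\infty\le C\sqrt n$.

Fix $x\in D'$ and expand $\Delta=\det(I-W\operatorname{diag}f'(x))$ in principal minors, as in Bordenave et al. (2022). Distinct principal minors of $W$ are orthogonal in $L^2$, and one of order $j$ has second moment $j!/n^j$. Therefore,

$$\mathbb E\Delta^2=\sum_{S\subseteq\{1,\dots,n\}}\frac{|S|!}{n^{|S|}}\prod_{i\in S}(f'(x))_i^2\le\sum_{j=0}^n|f'(x)|_2^{2j}\le n+1 .$$

The vector $\xi=Wf(x)$ has law $N(0,\sigma^2I)$. It is independent of the restriction of $W$ to $f(x)^\perp$, and it enters $W$ through a term of rank one. Hence $\Delta=a+b^{\mathsf T}\xi$, with $(a,b)$ independent of $\xi$. By the Cauchy–Schwarz inequality,

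$$\mathbb E[\Delta^2\mid\xi=x]\le\Big(1+\frac{x^{\mathsf T}x}{\sigma^2}\Big)\,\mathbb E(a^2+\sigma^2b^{\mathsf T}b)\le(1+9n)(n+1).$$

Let $\varphi_s$ be the density of $N(0,s^2I)$. By the Kac–Rice formula, the expected number of zeros in $D'$ is at most

$$5n\int_{D'}\varphi_{\sigma(x)}(x)\,dx .$$

Cover $D'$ by $O(n\log n)$ sets of the form $\{s/(1+1/n)\le\sigma(x)\le s\}$. On such a set, $\varphi_{\sigma(x)}(x)\le3\varphi_s(x)$. Its contribution to the integral is thus at most

$$3\,\mathbb P\Big(\frac1n\sum_{i=1}^nY_i\le s^2\Big),$$

where the $Y_i$ are independent copies of $Y=f(sZ)^2$.

Now $\mathbb EY=\mu^2P(s^2)\ge(\mu/\mu_*)^2s^2$. Also $\mathbb EY^2\le C(\mathbb EY)^2$ uniformly in $s$, by equivalence of norms on polynomials of degree at most $d$. For nonnegative variables, the inequality $e^{-u}\le1-u+u^2/2$ gives the standard bound

$$\mathbb P\Big(\frac1n\sum Y_i\le\mathbb EY-t\Big)\le\exp\Big(-\frac{nt^2}{2\,\mathbb EY^2}\Big).$$

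Take $t=(1-\mu_*^2/\mu^2)\,\mathbb EY$. Each contribution is then at most $3e^{-cn}$, and Markov's inequality completes the proof. □

**Remark 3.3** The threshold does not arise from the iterates reaching the boundary of $D$. By (3.1), they satisfy $|f'(x_k)|_2^2\le2/3$ whp for every fixed $\mu<\mu_*$. Nothing is asserted for $\mu=\mu_*$. For $\mu>\mu_*$, we do not exclude that NP leaves $D$ and finds a solution outside it.

## 4 Lower bounds and examples

Call a vector *$b$-spread* if at least $3n/4$ of its coordinates have modulus at least $b$. The obstruction to (B) is the following. The ball of an absolute norm is invariant under sign changes, so the kernel can turn one of its spread vectors into a tall spike. The nonlinearity and the kernel then turn that spike into a larger spread vector.

**Lemma 4.1** *For (1.2), suppose that $\mathcal L'(x)$ is invertible. Set $s=-\mathcal L'(x)^{-1}\mathcal L(x)$ and $A=\mu\mathcal L'(x)^{-1}W$. Suppose that $s$ is $a$-spread, every column of $\sqrt nA$ is $b$-spread, and $\mathbf 1+x$ is $\frac1{40}$-spread, where $a,b>0$. If (B) holds with starting point $x$ in an absolute norm, then*

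$$a^{2d-1}b^{d+1}n^{(d-1)/2}\le C. \tag{4.1}$$

*If that norm is the max-norm, then $ab\sqrt n\le C$. In both cases, $C$ depends only on $d$.*

**Proof** Let $\mathcal B=\{u:\|u\|\le\|s\|\}$ and $v=\mathbf 1+x$. Condition (B) says that

$$dA\big[\big((v+t)^{d-1}-v^{d-1}\big)u\big]\in\mathcal B\qquad\text{for all }t,u\in\mathcal B. \tag{4.2}$$

The signs of the coordinates of $t$ and $u$ can be chosen freely. If $t_jv_j\ge0$, then

$$|(v_j+t_j)^{d-1}-v_j^{d-1}|\ge\max\{|v_j|^{d-2}|t_j|,\ |t_j|^{d-1}\}. \tag{4.3}$$

Let $\alpha\ge a$ be the largest number for which $\mathcal B$ contains an $\alpha$-spread vector, and let $\beta=\max_{u\in\mathcal B}|u|_\infty$. There is a set $S$ of at least $n/2$ indices such that $\alpha\mathbf 1_S\in\mathcal B$ and $|v_j|\ge1/40$ on $S$. Averaging over the rows gives an index $i$ with

$$\sum_{j\in S}|A_{ij}|\ge\tfrac38\,b\sqrt n .$$

In (4.2), take $t$ and $u$ supported on $S$, with entries $\pm\alpha$. Choose the signs of $t$ as in (4.3), and those of $u$ so that all terms in coordinate $i$ are nonnegative. This gives

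$$\beta\ge c\,b\sqrt n\,\alpha^2. \tag{4.4}$$

Next, $\beta e_j\in\mathcal B$ for some standard basis vector $e_j$. Taking $t=\pm\beta e_j$ and $u=\beta e_j$ in (4.2), and using (4.3), we get

$$\alpha\ge b\beta^d/\sqrt n. \tag{4.5}$$

Substitution of (4.4) into (4.5) gives $\alpha^{2d-1}b^{d+1}n^{(d-1)/2}\le C$, which implies (4.1). For the max-norm we have $\alpha=\beta$, and (4.4) gives the last assertion. □

In what follows, let $\mathcal E=\{\mathbf 1,\sqrt n\,e_1,\dots,\sqrt n\,e_n\}$. Every $e\in\mathcal E$ has $|e|_2=1$.

**Theorem 4.2** *There is $C_1=C_1(d)$ with the following property. If $\mu=\mu(n)$ satisfies $C_1\nu\le\mu\le1$, then whp condition (B) for (1.2) fails in all absolute norms simultaneously. In the max-norm, it fails whp already when $C_1n^{-1/4}\le\mu\le1$.*

**Proof** The matrix $T=\mathcal L'(0)=I-d\mu W$ is almost surely invertible, and whp $\|T\|_2\le L:=1+3d$. Set $A=\mu T^{-1}W$, so that $x_1=A\mathbf 1$.

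Fix $e\in\mathcal E$, let $\Pi$ be the orthogonal projection onto $e^\perp$, and let $w=\Pi Ae$. We have $T(e+dAe)=e$. Writing $e+dAe=\tau e+dw$, we obtain

$$\tau Te=e-dTw .$$

Either $|w|_2\ge1/(2dL)$, or this identity gives $|\tau|\ge1/(2L)$. Applying $\Pi$ to the identity also gives $|\tau|\mu|\Pi We|_2\le L|w|_2$. Except with exponentially small probability, $|\Pi We|_2\ge1/2$. In both cases, therefore,

$$|w|_2\ge\mu/(4L^2).$$

The law of $W$ is invariant under orthogonal conjugation. Hence the law of $Ae$ is invariant under orthogonal maps fixing $e$. So $Ae$ has the same law as

$$\langle Ae,e\rangle e+\rho\,\Pi h,\qquad\rho=|w|_2/|\Pi h|_2 .$$

This vector is $\rho h$ plus a multiple of $e$, and $|\rho h|_2\ge|w|_2$. A multiple of $e$ is either a constant vector or is supported on one coordinate. By Lemma 2.1(c) with $J=0$, the vector $Ae$ is thus $\mu/(80L^2)$-spread with probability $1-O(n^{-3})$.

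Take a union bound over $\mathcal E$, and apply Lemma 4.1 with $x=0$ and $a=b=\mu/(80L^2)$. Condition (B) then forces $\mu^{3d}n^{(d-1)/2}\le C$, that is, $\mu\le C\nu$. In the max-norm, it forces $\mu^2\sqrt n\le C$. □

The order $\nu$ is attained in the absolute norm

$$\|x\|_\star=\min_{x=u+w}\big(\nu^{-1}|u|_{12}+\nu^{-3}|w|_2\big),$$

which depends on neither $W$ nor $\mu$.

**Theorem 4.3** *There is $c_1=c_1(d)>0$ such that, if $0<\mu=\mu(n)\le c_1\nu$, then whp conditions (A) hold for (1.2) in the norm $\|\cdot\|_\star$.*

**Proof** Assume $\mu\le\nu$. All constants in this proof depend only on $d$. We have

$$A=\mu\mathcal L'(0)^{-1}W=\mu\sum_{j\ge0}(d\mu)^jW^{j+1},\qquad\|A\|_2\le6\mu .$$

For $e\in\mathcal E$, apply Lemma 2.1 to the adapted vectors $e,We,\dots,W^5e$. By (2.2), $|W^{j+1}e|_{12}\le3^{j+2}$ for $j\le5$. For $j\ge6$, use $|W^{j+1}e|_{12}\le3^{j+1}\sqrt n$ and $\mu^6\sqrt n\le1$. Thus, whp,

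$$|Ae|_{12}\le C\mu\qquad\text{for all }e\in\mathcal E. \tag{4.6}$$

In particular, $\|x_1\|_\star\le C\mu/\nu$.

The unit ball of $\|\cdot\|_\star$ is the convex hull of the sets $V_1=\{|u|_{12}\le\nu\}$ and $V_2=\{|w|_2\le\nu^3\}$. Vectors in $V_1$ have max-norm at most $n^{1/12}\nu\le1$. Vectors in $V_2$ have max-norm at most $\sqrt n\,\nu^3=n^{1/(2d)}$.

Let $p$ be a product of $r$ vectors from $V_1\cup V_2$, where $2\le r\le d$. If at most one factor is taken from $V_2$, then $|p|_2\le\nu^2$. Hence

$$\|Ap\|_\star\le\nu^{-3}|Ap|_2\le6\mu/\nu .$$

If at least two factors are taken from $V_2$, then

$$|p|_1\le\nu^6n^{(d-2)/(2d)}=n^{-1/2}.$$

In this case $p$ lies in the absolutely convex hull of the vectors $\sqrt n\,e_j$, and (4.6) gives $\|Ap\|_\star\le C\mu/\nu$. By multilinearity, the bound $C\mu/\nu$ holds for every product of $r$ vectors from the unit ball.

Finally,

$$\mathcal L'(0)^{-1}\mathcal L''(x)(u,w)=-d(d-1)A\big[(\mathbf 1+x)^{d-2}uw\big].$$

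So (A1) and (A2) hold on $\Omega=\{\|x\|_\star<1\}$ with $\lambda=M_1=C\mu/\nu$. Conditions (A3) and (A4) follow if $c_1$ is small enough. □

One may try to avoid Theorem 4.2 by taking several steps first and applying a criterion at the new point. For fixed $\mu$, no bounded number of steps is enough.

**Theorem 4.4** *Fix $0<\mu<\mu_*$. There is $C_2=C_2(d,\mu)$ such that the following assertions hold whp for (1.2).*

(i) *For every $k\le\log_2\log n-C_2$, condition (B) with starting point $x_k$ fails in all absolute norms.*

(ii) *For $k=\lceil\log_2\log n+C_2\rceil$, conditions (A) hold at $x_k$ in the norm $|\cdot|_2$.*

**Proof** We keep the notation of the proof of Theorem 3.1. Assertion (ii) follows from (3.6). For (i), we verify the hypotheses of Lemma 4.1 at $x_k$ for all $k\le k_0$.

*The step.* Set $\rho_0=\mu\mathbf 1$ and

$$\rho_k=f(\tilde x_k)-f(\tilde x_{k-1})-f'(\tilde x_{k-1})\tilde s_{k-1}\qquad(k\ge1).$$

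By (3.3), we have $\tilde s_k=W(\tilde u_k-\tilde u_{k-1})$ and

$$\tilde u_k-\tilde u_{k-1}=\rho_k+f'(\tilde x_k)\tilde s_k+O(n^C\theta^N).$$

Lemma 2.1(b) and (2.2) then give

$$|\rho_k|_2\le C|\tilde s_k|_2+O(n^C\theta^N). \tag{4.7}$$

In particular, $|\tilde s_0|_2\ge c$.

Let $k\ge1$ and suppose that $\sigma=|\tilde s_{k-1}|_2>0$. Apply Lemma 2.1(a) to $\tilde x_{k-1}$ and $\tilde s_{k-1}/\sigma$. For independent standard normal variables $Z,Z'$ and some $\gamma,\gamma'\in[-1,1]$, we get

$$\frac{|\rho_k|_2^2}{\mu^2\sigma^4}=\mathbb E\Big[\sum_{r=2}^d\binom dr(1+\gamma Z+\gamma'Z')^{d-r}\sigma^{r-2}Z^r\Big]^2+o(1).$$

The polynomial in brackets has degree at most $d$, and its coefficient of $Z^2$ is $\binom d2$. By equivalence of norms on such polynomials, $|\rho_k|_2\ge c\sigma^2$. Since $2^{k_0}=o(N)$, induction with (4.7) yields

$$|\tilde s_k|_2\ge\exp(-C2^k)\qquad(k\le k_0).$$

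By Lemma 2.1(c) and (3.5), the step $x_{k+1}-x_k$ is $\exp(-C2^k)$-spread, and $\mathbf 1+x_k$ is $\frac1{40}$-spread.

*The columns.* Fix $k\le k_0$ and $e\in\mathcal E$. The series $R_kWe$ satisfies (2.8), with $\ell=k$ and with $We$ in place of $\delta h$. Hence there is an adapted family, beginning with $e$ and of size at most $\log^5n$, whose space $E$ contains both $\tilde x_k$ and $w=\tilde R_kWe$. By a union bound, Lemma 2.1 applies whp to all these families at once.

By (3.4),

$$We=w-W[f'(\tilde x_k)w]+O(n^C\theta^N).$$

Since $|We|_2\ge1/2$, estimate (2.2) gives $|w|_2\ge c$. So $w$ is $c$-spread by Lemma 2.1(c). Estimates (3.4) and (3.5) also give

$$\|\mathcal L'(x_k)^{-1}-\tilde R_k\|_2\le n^C\theta^{N/2}.$$

Therefore $\mu\mathcal L'(x_k)^{-1}We$ is $c$-spread, for a smaller $c$.

If (B) holds at $x_k$ in an absolute norm, then (4.1) now gives $\exp(-C2^k)\,n^{(d-1)/2}\le C$. Thus $2^k\ge c\log n$, which proves (i). □

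**Example 4.5** Let $d=3$, as in the Hammerstein example of Regmi et al. (2023). Then

$$P(q)=1+15q+45q^2+15q^3 .$$

The point $q_c\approx0.14246$ is the positive root of $45q^2+30q^3=1$, and $\mu_*=P'(q_c)^{-1/2}=0.1865\ldots$ Table 1 compares the resulting ranges.

**Table 1** Ranges of $\mu\le1$ for the cubic system (1.2), whp

| Setting | Range of $\mu$ |
|---|---|
| Any criterion implying (B), max-norm | at most $O(n^{-1/4})$ |
| Any criterion implying (B), any absolute norm | at most $O(n^{-1/9})$ |
| Conditions (A), norm $\Vert\cdot\Vert_\star$ | includes $\mu\le c_1n^{-1/9}$ |
| Convergence of NP to a solution in $D$, fixed $\mu$ | holds below $\mu_*$, fails above $\mu_*$ |

**Remark 4.6** Conditions (A) imply the hypotheses of Regmi et al. (2023) with $K_0=K=M_0=M=M_1$, and their hypotheses imply (B). Optimized over absolute norms, their theorem therefore reaches exactly the order $\nu$ on (1.2). Any refinement that still implies (B) gains at most the factor $C_1/c_1$ over Theorem 1.1 in the norm $\|\cdot\|_\star$. We make no claim about norms that are not absolute. The results are asymptotic, and the constants have not been optimized.

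## 5 Conclusion

For the Gaussian Hammerstein system (1.2), criteria that imply (B) reach the order $n^{-(d-1)/(6d)}$ in absolute norms and no further, whp. Newton's process itself converges whp for every fixed $\mu<\mu_*$, and $\mu_*$ is sharp for solutions in $D$. The gap grows as a power of the dimension. Within absolute norms, it is closed neither by smaller Lipschitz parameters nor by a bounded number of preliminary steps. It is closed by majorizing inner products of the steps in place of their lengths.
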